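\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}

\title{Feature Costs: A Short Proof of Information Gain and Regret Bounds
for Bayesian Optimization with Spectral Mixture Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral mixture kernels let Bayesian optimization model smooth and rough
responses together. Zhao et al.\ support their CatBOX method with bounds on the
information gain and cumulative regret of Gaussian and Cauchy spectral mixtures.
We give a short, elementary proof of these bounds. The cost of a kernel is a
power sum of the sup norms of its features. It bounds the information gain, and
it is subadditive and submultiplicative. Both information gain bounds therefore
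reduce to a series in one variable, with no eigenvalue estimate, truncation or
rank count. The same calculation, together with a convexity argument, gives the
regret bounds for Bayesian GP-UCB with no logarithm suppressed. For Cauchy
mixtures in dimension $d$, the exponent of $T$ in the information gain drops
from $(d+1)/(d+2)$ to $1/2$. Finally, the information gain bound extends at once
to the full categorical--continuous kernel.
\end{abstract}

\section{Introduction}

Bayesian optimization chooses expensive experiments with the help of a Gaussian
process (GP), and the kernel of that process determines how quickly it learns.
The standard measure of a kernel's complexity is the maximum information gain
$\Gamma(T)$ from $T$ noisy observations. It controls the cumulative regret $R_T$
of the upper confidence bound rule, GP-UCB~\cite{srinivas}. The CatBOX method of
Zhao et al.~\cite{catbox} combines the Gaussian spectral mixture (GSM)
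kernel~\cite{wilson} with a Cauchy spectral mixture (CSM) kernel. Its main
theoretical result consists of four bounds, one on $\Gamma(T)$ and one on $R_T$
for each kernel (Table~\ref{tab}).

Earlier proofs of information gain bounds fall into two groups. The first
estimates the eigenvalues of an integral operator and then transfers the
estimate to sets of query points~\cite{seeger,srinivas,vakili,alas}. For
worst-case points, the transfer uses discretization and
submodularity~\cite{srinivas}, an assumption of uniformly bounded
eigenfunctions~\cite{vakili}, or spherical harmonics~\cite{iwazaki25,iwazaki26}.
The second bounds the kernel directly by a low-rank part plus a small remainder.
Janz, Akhavan and Tsybakov~\cite{janz} obtain sharp rates for broad kernel
classes in this way. Their results imply both information gain bounds
of~\cite{catbox}, and theirs is the simplest earlier route that we know.

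The regret bounds need more than a substitution into the classical estimate
$R_T=O(\sqrt{T\,\Gamma(T)\log T})$ of~\cite[Theorem~2]{srinivas}. That theorem
assumes differentiable sample paths, which the CSM does not have. For the GSM,
its conclusion exceeds the stated bound by almost $\sqrt{\log T}$. Building on
Scarlett~\cite{scarlett}, Iwazaki~\cite{iwazaki25} proved
$R_T=O(\sqrt T\log T)$ for the squared exponential kernel by showing that the
queries concentrate in regions of small information gain. We use his idea in a
shorter form.

In this work, we exploit the fact that both mixtures are sums of products of
one-variable kernels. We bound the information gain by a quantity that respects
sums and products, and evaluate that quantity on each factor. All four bounds
then follow from one inequality, applied with different exponents and on
different sets.

\section{Results}

\subsection{Overview of the Proof}

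Write a kernel as $k(x,x')=\sum_j\phi_j(x)\phi_j(x')$, where the features
$\phi_j$ need not be orthogonal. For $0<p\le1$, call
$Z_p=\sum_j\sup|\phi_j|^{2p}$ the cost of this expansion. With noise variance
$\sigma^2$, Lemma~\ref{lem:cost} states that
\[
 \Gamma(T)\le\frac{(T/\sigma^2)^p}{2p}\,Z_p .
\]
Costs add when expansions are added, and multiply when they are multiplied. A
cosine has two features, so it costs $O(1)$. A Gaussian factor costs $O(1/p)$ by
a geometric series, and $p=1/\log T$ gives $\Gamma_g(T)=O((\log T)^{d+1})$. An
exponential factor costs $O(\sum_{n\ge1}n^{-2p})$, and $p=2/3$ gives
$\Gamma_c(T)=O(T^{2/3})$. These two estimates already imply the information gain
bounds of~\cite{catbox} in every dimension.

For the CSM, the regret bound follows from the usual confidence argument, with
H\"older continuity in place of differentiability. For the GSM, we divide the
rounds at the single regret threshold $T^{-1/4}$. The rounds above it contribute
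$o(\sqrt T)$. Those below it query a set so small that each Gaussian factor
costs $O(1)$ there.

\subsection{Information Gain and Regret Bounds}

Table~\ref{tab} compares the bounds of~\cite{catbox} with those of
Theorem~\ref{thm} below. Each entry on the right implies the entry beside it,
because for $d\ge1$ we have $\frac{d+1}{d+2}>\frac12$, $\frac{d+1}2\ge1$ and
$\frac{2d+3}{2(d+2)}>\frac34$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\toprule
Quantity & Stated in~\cite{catbox} & Proved here\\
\midrule
$\Gamma_g(T)$ & $(\log T)^{d+1}$ & $(\log T)^{d+1}/(\log\log T)^d$\\
$\Gamma_c(T)$ & $T^{\frac{d+1}{d+2}}(\log T)^{2d-1}$ & $T^{1/2}(\log T)^d$\\
$R_T^g$ & $(\log T)^{\frac{d+1}2}\sqrt{dT}$ & $T^{1/2}\log T$\\
$R_T^c$ & $T^{\frac{2d+3}{2(d+2)}}\sqrt{d\,(\log T)^{2d+1}}$
        & $T^{3/4}(\log T)^{\frac{d+1}2}$\\
\bottomrule
\end{tabular}
\caption{\textbf{Upper bounds as $T\to\infty$.} The labels $g$ and $c$ refer to
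the GSM and the CSM.}\label{tab}
\end{table}

Our constants may depend on $d$, but this does not lose the explicit factor
$\sqrt d$. For $d\ge2$, both of our regret bounds are of strictly smaller order
than the stated ones, so the latter hold with constant $1$ for all large $T$.

The four bounds appear in the Methods section of~\cite{catbox}, which refers to
a supplementary note for their derivation. We have not seen that note, and the
main text does not specify the model or acquisition rule for the regret bounds.
We use the standard Bayesian setting of~\cite{srinivas}: the objective is drawn
from the GP, and GP-UCB is run with a fixed kernel.

\section{Discussion}

The simplification comes from never truncating the kernel. A low-rank proof
must construct an approximation in $d$ variables, count its rank, bound its
remainder and balance the two, separately for each mixture. In~\cite{janz} the
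approximations come from Chebyshev expansions and from sampling inequalities,
and an integral identity converts effective dimension into information gain.
Here Lemma~\ref{lem:cost} and two one-variable series replace all of these
steps. For the regret, the proof in~\cite{iwazaki25} combines a dyadic
decomposition, a lenient regret bound and quoted results on the sample path near
its maximum. We use one threshold, and prove the only property of the maximum
that we need in Lemma~\ref{lem:near}.

The ingredients have precedents. The determinant step is a form of Hadamard's
inequality, and related sums over eigenvalues occur in~\cite{seeger,srinivas}.
Krause and Ong~\cite{krause} bound the information gain of sums, and of products
with a finite-rank factor. Passing to a power sum that factorizes is Rankin's
trick, which is standard for tensor product problems~\cite{novak}. The Gaussian
features are well known~\cite{steinwart}. Lemma~\ref{lem:ucb} adapts the
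argument of~\cite{srinivas} to subsets of rounds, as in~\cite{iwazaki25}.
Lemma~\ref{lem:near} is a one-parameter version of the convexity argument for
generic quadratic growth~\cite[Proposition~8]{bolte}; see also~\cite{kim} on the
uniqueness of Gaussian maximizers.

Our contribution is the proof rather than the rates. The rate for $\Gamma_g$ is
contained in~\cite{janz}, and for the squared exponential kernel
in~\cite{iwazaki26}. The rate for $R_T^g$ is that of~\cite{iwazaki25}, extended
to mixtures. For the CSM, the H\"older criterion of~\cite{janz} gives
$O(T^{d/(d+1)})$. This is smaller than our bound by a logarithm when $d=1$, and
polynomially larger when $d\ge2$. Dimension-free exponents are familiar for
tensor product spaces in regression~\cite{kalogridis}. The methods
of~\cite{janz} also cover kernels without product structure and give lower
bounds, which we do not attempt. We make no claim about expected improvement,
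trust regions or the refitting of hyperparameters.

\section{Methods}

\subsection{Problem Statement}

Let $\X\subset\mathbb R^d$ be nonempty and compact. With $\tau=x-x'$ and
$|\tau|=(|\tau_1|,\dots,|\tau_d|)$, the GSM and CSM kernels are
\[
 k_g(\tau)=\sum_{q=1}^{Q_g}w_q^g\,e^{-2\pi^2\tau^\top\Sigma_q\tau}
   \cos(2\pi\mu_q^\top\tau),\qquad
 k_c(\tau)=\sum_{q=1}^{Q_c}w_q^c\,e^{-2\pi\gamma_q^\top|\tau|}
   \cos(2\pi\eta_q^\top\tau).
\]
The weights are positive, each $\Sigma_q$ is positive semidefinite, and each
$\gamma_q$ has nonnegative entries. Translation and scaling preserve these
forms, so we assume $\X\subseteq[0,1]^d$. Fix a noise variance $\sigma^2>0$. For
$B\subseteq\X$, define
\[
 \Gamma_k(T;B)=\sup\tfrac12\log\det(I+\sigma^{-2}K),
\]
where $K$ ranges over the Gram matrices of $k$ on at most $T$ points of $B$,
with repetition allowed. We omit $B$ when $B=\X$, and write $\Gamma_g,\Gamma_c$
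for the two mixtures.

For the regret, let $f\sim\mathrm{GP}(0,k)$, where $k$ is $k_g$ or $k_c$. Both
kernels are Lipschitz, so
$\mathbb E(f(x)-f(x'))^2=2k(0)-2k(x-x')=O(\|x-x'\|)$. By Kolmogorov's continuity
theorem~\cite{kallenberg}, a centered Gaussian process on $[0,1]^d$ with this
property has a version that is H\"older continuous of every order below $1/2$.
We use that version.

Round $t$ returns $f(x_t)$ plus independent $N(0,\sigma^2)$ noise. Let $m_t$ and
$s_t^2$ be the posterior mean and variance before that round. With a measurable
rule for ties, GP-UCB selects
\[
 x_t\in\operatorname*{arg\,max}_{x\in\X}
   \bigl(m_t(x)+\sqrt{\beta_t}\,s_t(x)\bigr).
\]
We allow any deterministic $\beta_t\ge0$ with
$(4d+4)\log t-b\le\beta_t\le b\log(2t)$ for some constant $b$. This includes the
schedule of~\cite[Theorem~2]{srinivas}. Put $r_t=\max_\X f-f(x_t)$ and
$R_T=\sum_{t\le T}r_t$.

Throughout, $T\ge8$. The letter $C$ denotes a constant that depends only on $d$,
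$\sigma$, $b$ and the kernel, and may change from line to line.

\begin{theorem}\label{thm}
The information gains satisfy
\[
 \Gamma_g(T)\le C\frac{(\log T)^{d+1}}{(\log\log T)^d},\qquad
 \Gamma_c(T)\le C\sqrt T\,(\log T)^d .
\]
Almost surely, for all sufficiently large $T$, the corresponding regrets satisfy
\[
 R_T^g\le C\sqrt T\log T,\qquad R_T^c\le C\,T^{3/4}(\log T)^{(d+1)/2}.
\]
\end{theorem}

In particular, the supremum over $T$ of each regret divided by its rate is
almost surely finite. So for every $\delta>0$ there is a constant $C_\delta$
with which the regret bound holds for all $T$ simultaneously, with probability
at least $1-\delta$.

\subsection{Continuous Search Space: Information Gain}

An \emph{expansion} of a kernel $k$ on a set $B$ is a finite or countable family
of real functions $\phi_j$, called features, such that
$k(x,x')=\sum_j\phi_j(x)\phi_j(x')$ for $x,x'\in B$. This series converges
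absolutely, by the Cauchy--Schwarz inequality. For $0<p\le1$, the \emph{cost} of
$k$ on $B$ is
\[
 Z_p(k)=\inf\sum_j\sup_B|\phi_j|^{2p},
\]
where the infimum is over all expansions.

\begin{lemma}\label{lem:cost}
Costs satisfy $Z_p(\sum_nk_n)\le\sum_nZ_p(k_n)$ and
$Z_p(kk')\le Z_p(k)Z_p(k')$. Moreover,
\begin{equation}\label{eq:cost}
 \Gamma_k(T;B)\le\frac{(T/\sigma^2)^p}{2p}\,Z_p(k).
\end{equation}
\end{lemma}

\begin{proof}
For a sum, pool the features. For a product, take their pairwise products.

If $A\succeq I$, then
$\det(A+vv^\top)=(1+v^\top A^{-1}v)\det A\le(1+\|v\|^2)\det A$. On at most $T$
points $x_t\in B$, an expansion gives $\sigma^{-2}K=\sum_jv_jv_j^\top$ with
$v_j=(\phi_j(x_t)/\sigma)_t$. Adding these terms to $I$ one at a time and
passing to the limit, we obtain
\[
 \log\det(I+\sigma^{-2}K)\le
 \sum_j\log\Bigl(1+\frac T{\sigma^2}\sup_B\phi_j^2\Bigr).
\]
Now use $p\log(1+u)\le\log(1+u^p)\le u^p$ for $u\ge0$.
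\end{proof}

For $w\ge0$, the kernel $w\cos(\omega^\top(x-x'))$ has the two features
$\sqrt w\cos(\omega^\top x)$ and $\sqrt w\sin(\omega^\top x)$. Its cost is
therefore at most $2w^p\le2(1+w)$. Each mixture component is such a kernel times
$d$ one-variable factors, and it remains to bound the cost of one factor.

\subsubsection{Gaussian Spectral Density}\label{sec:gauss}

Put $A_q=2\pi\Sigma_q^{1/2}$, and let $\rho>0$ satisfy
\begin{equation}\label{eq:rho}
 \|A_q(x-x')\|\le\rho\qquad\text{for all $q$ and all }x,x'\in B.
\end{equation}
Fix $q$ and $x_0\in B$, and set $z=A_q(x-x_0)$ and $z'=A_q(x'-x_0)$. Then
$e^{-2\pi^2\tau^\top\Sigma_q\tau}=\prod_{l=1}^de^{-(z_l-z_l')^2/2}$, and
$|z_l|\le\rho$ on $B$. The power series of $e^{uv}$ gives
\[
 e^{-(u-v)^2/2}=\sum_{n\ge0}\psi_n(u)\psi_n(v),\qquad
 \psi_n(u)=e^{-u^2/2}\frac{u^n}{\sqrt{n!}}.
\]
Since $p^{-n}/n!\le e^{1/p}$, we have
$\psi_n(u)^2\le\rho^{2n}/n!\le e^{1/p}(p\rho^2)^n$ for $|u|\le\rho$. If
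$p\rho^2<1$, each factor therefore costs at most
\[
 e\sum_{n\ge0}(p\rho^2)^{pn}=\frac e{1-(p\rho^2)^p}
 \le e\Bigl(1+\frac1{p\log(1/(p\rho^2))}\Bigr).
\]
The last step uses $1/(1-e^{-u})\le1+1/u$ for $u>0$. Take $p=1/\log T$, so that
$T^p=e$. Lemma~\ref{lem:cost} yields
\begin{equation}\label{eq:gauss}
 \Gamma_g(T;B)\le C\log T\,
 \Bigl(1+\frac{\log T}{\log(\rho^{-2}\log T)}\Bigr)^d
 \qquad\text{if }\rho^2<\log T,
\end{equation}
with $C$ independent of $B$ and $\rho$. For $B=\X$ we can take $\rho$ constant.
This proves the bound on $\Gamma_g(T)$ for large $T$, and enlarging $C$ covers
the finitely many other values.

\subsubsection{Cauchy Spectral Density}

The function $e^{-2\pi\gamma_q^\top|\tau|}$ is a product of $d$ factors
$e^{-a|u|}$, with $a\ge0$ and $u=x_l-x_l'\in[-1,1]$. On this interval,
\[
 e^{-a|u|}=\sum_{n\ge0}c_n\cos(\pi nu),\qquad 0<c_0\le1,\qquad
 0\le c_n=\frac{2a\,(1-(-1)^ne^{-a})}{a^2+\pi^2n^2}\le\frac a{n^2}
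 \quad(n\ge1).
\]
This Fourier series converges to the function at every point, because the
coefficients are summable and the $2$-periodic extension is continuous. For
$1/2<p\le1$, each factor therefore costs at most
\[
 2\sum_{n\ge0}c_n^p\le2+2a^p\sum_{n\ge1}n^{-2p}\le\frac C{2p-1}.
\]
Hence $Z_p(k_c)\le C(2p-1)^{-d}$. Take $p=1/2+1/\log T$, so that
$T^p=e\sqrt T$. Then Eq.~\eqref{eq:cost} gives
$\Gamma_c(T)\le C\sqrt T(\log T)^d$.

\subsection{Continuous Search Space: Cumulative Regret}

\begin{lemma}\label{lem:ucb}
Almost surely there is a finite $L$ such that, for all $T$ and all nonempty
$B\subseteq\X$,
\[
 \sum_{t\le T,\ x_t\in B}r_t^2\le L+C\,\Gamma_k(T;B)\log T.
\]
\end{lemma}

\begin{proof}
Fix a $t^{-2}$-net $N_t\subseteq\X$ with at most $Ct^{2d}$ points. Given the
past, $x_t$ is fixed and $f(x)$ has law $N(m_t(x),s_t(x)^2)$. So the inequality
$|f-m_t|\le\sqrt{\beta_t}\,s_t$ fails somewhere on $N_t\cup\{x_t\}$ with
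probability at most $Ct^{2d}e^{-\beta_t/2}\le Ct^{-2}$. By the Borel--Cantelli
lemma, almost surely it holds there for all $t$ from some $t_0$ onward.

Let $H$ be the H\"older constant of $f$ of order $1/3$, and let $\bar x\in N_t$
be within $t^{-2}$ of a maximizer. For $t\ge t_0$,
\[
 \max_\X f-Ht^{-2/3}\le f(\bar x)
 \le(m_t+\sqrt{\beta_t}\,s_t)(\bar x)
 \le(m_t+\sqrt{\beta_t}\,s_t)(x_t)
 \le f(x_t)+2\sqrt{\beta_t}\,s_t(x_t).
\]
Thus $r_t^2\le8\beta_ts_t(x_t)^2+2H^2t^{-4/3}$. Set
$L=\sum_{t<t_0}r_t^2+2H^2\sum_{t\ge1}t^{-4/3}$.

Now fix the realized query points, and let $S=\{t\le T:x_t\in B\}$. For
$t\in S$, let $V_t$ be the posterior variance at $x_t$ computed from the earlier
points indexed by $S$ alone. Dropping observations cannot decrease a posterior
variance, so $s_t(x_t)^2\le V_t\le k(0)$. Successive Schur complements give
$\prod_{t\in S}(1+V_t/\sigma^2)=\det(I+\sigma^{-2}K_S)$, where $K_S$ is the Gram
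matrix of $(x_t)_{t\in S}$. Since $u\le(1+u)\log(1+u)$ for $u\ge0$,
\[
 \sum_{t\in S}s_t(x_t)^2
 \le(\sigma^2+k(0))\sum_{t\in S}\log(1+V_t/\sigma^2)
 \le C\,\Gamma_k(T;B).
\]
Finally, $\beta_t\le C\log T$ for $t\le T$.
\end{proof}

\subsubsection{Cauchy Spectral Mixture}

By the Cauchy--Schwarz inequality and Lemma~\ref{lem:ucb} with $B=\X$,
\[
 (R_T^c)^2\le T\sum_{t\le T}r_t^2\le LT+CT^{3/2}(\log T)^{d+1}.
\]
For large $T$ this is the claimed bound on $R_T^c$.

\subsubsection{Gaussian Spectral Mixture}

Let $B_\varepsilon=\{x\in\X:f(x)\ge\max_\X f-\varepsilon\}$ be the set of
$\varepsilon$-optimal points.

\begin{lemma}\label{lem:near}
Let $f\sim\mathrm{GP}(0,k_g)$. Almost surely, $B_\varepsilon$ satisfies
Eq.~\eqref{eq:rho} with $\rho=O(\sqrt\varepsilon)$ as $\varepsilon\to0$. The
implied constant may depend on $f$.
\end{lemma}

\begin{proof}
Let $h$ be one feature in the expansion of $k_g$ built in
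Section~\ref{sec:gauss} with $B=\X$. That expansion is valid on all of
$\mathbb R^d$. We first show that, almost surely, $h$ varies by
$O(\sqrt\varepsilon)$ on $B_\varepsilon$.

The remaining features define the covariance of a centered Gaussian process $g$.
Its increments have no larger variance than those of $f$, so we may take it
continuous. The claim concerns only the law of $f$. We may therefore write
$f=g+\xi h$, where $\xi\sim N(0,1)$ is independent of $g$.

Condition on $g$. The function $M(a)=\max_\X(g+ah)$ is convex, so its right
derivative $D$ is nondecreasing. By Lebesgue's theorem, a monotone function has
a finite derivative almost everywhere. Since $\xi$ has a density, $D$ is almost
surely differentiable at $\xi$. As $u\downarrow0$, convexity then gives
\[
 M(\xi+u)+M(\xi-u)-2M(\xi)\le u\,\bigl(D(\xi+u)-D(\xi-u)\bigr)=O(u^2).
\]
On the other hand, any $x,x'\in B_\varepsilon$ satisfy
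\[
 M(\xi+u)\ge M(\xi)-\varepsilon+uh(x),\qquad
 M(\xi-u)\ge M(\xi)-\varepsilon-uh(x').
\]
Add these inequalities and take $u=\sqrt\varepsilon$. This gives
$h(x)-h(x')\le O(\sqrt\varepsilon)$ uniformly in $x,x'\in B_\varepsilon$, as
claimed.

Now fix $q$, put $z=A_q(x-x_0)$, and let
$\Phi(x)=\sqrt{w_q^g}\,e^{-\|z\|^2/2+2\pi\mathrm i\mu_q^\top x}$. The real and
imaginary parts of $\Phi,z_1\Phi,\dots,z_d\Phi$ are features. So almost surely
all of them vary by $O(\sqrt\varepsilon)$ on $B_\varepsilon$. They are bounded
on $\X$, and $|\Phi|$ is bounded away from zero there. Hence each quotient
$z_l=(z_l\Phi)/\Phi$ also varies by $O(\sqrt\varepsilon)$. There are finitely
many $q$, so the lemma follows.
\end{proof}

Take $\varepsilon=T^{-1/4}$. By Lemma~\ref{lem:near}, almost surely
$B_\varepsilon$ satisfies Eq.~\eqref{eq:rho} with $\rho=T^{-1/9}$ for all large
$T$. Eq.~\eqref{eq:gauss} then gives $\Gamma_g(T;B_\varepsilon)\le C\log T$.
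Lemma~\ref{lem:ucb} holds for all sets simultaneously, so it applies to the
random set $B_\varepsilon$ as well as to $\X$. Use the Cauchy--Schwarz
inequality on the rounds with $x_t\in B_\varepsilon$, and
$r_t\le r_t^2/\varepsilon$ on the others. For all large $T$,
\[
 R_T^g\le\sqrt{T\bigl(L+C(\log T)^2\bigr)}
   +T^{1/4}\bigl(L+C(\log T)^{d+2}\bigr)
 \le C\sqrt T\log T.
\]
This completes the proof of Theorem~\ref{thm}.\qed

\subsection{Categorical Search Space}

The bounds in~\cite{catbox} are stated for continuous inputs, but
Lemma~\ref{lem:cost} also covers the full CatBOX kernel
\[
 k=\lambda\,k_{gc}k_u+(1-\lambda)(k_{gc}+k_u),\qquad
 k_{gc}=k_g+k_c,\quad 0\le\lambda\le1.
\]
Here $k_u$ may be any positive semidefinite kernel on a finite set of
categories, such as the exponentiated Hamming kernel with nonnegative weights.
Let $1/2<p\le1$. A square root of the matrix $k_u$ gives a finite expansion, so
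$Z_p(k_u)\le C$. On $\X$, each Gaussian factor costs at most
$\sum_n(1+\rho)^{2n}/\sqrt{n!}\le C$. The rules for sums and products now give
$Z_p(k)\le C(2p-1)^{-d}$. With $p=1/2+1/\log T$, we conclude that
$\Gamma_k(T)\le C\sqrt T(\log T)^d$ on the whole mixed search space.

\end{document}
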